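# Small Ledgers: The Memory Cost of Public Per-Point Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** UniTraX records publicly how much privacy budget each point of a database's parameter space has consumed. This ledger can become large, and it can be shrunk by wasting budget. We ask for the best exchange rate that any differentially private system can achieve.

We consider (1, δ)-differential privacy, a static database in a space of N points, and sessions of counting queries that cover each point at most k times. A system keeps s writable bits between queries, and may freely read the database and a secret key. For arbitrary selections and s between logarithmic and N, the optimal squared error with a public ledger is $\tilde\Theta(\min\{kN/s,\sqrt{kN}\})$. With a private ledger and at most n records it is $\tilde\Theta(k\sqrt{n/s})$, provided s is at least k, at least polylogarithmic, and at most n/2. For disjoint range queries on a d-dimensional grid, with d and δ fixed, both kinds of ledger have optimal squared error $\Theta(\log^{2d}(2+N/s))$. The lower bounds are unconditional and allow noise that is arbitrarily correlated across queries.

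## 1 Introduction

Under differential privacy (DP) with a global budget, every query is paid for by everyone. With per-point budgets, a query is paid for only by the points it selects. An analyst who never selects a point more than k times can then ask many queries with noise that depends only on k.

The system must, however, remember what it has been asked. ProPer [9] keeps a private counter for each record. UniTraX, due to Munz et al. [17], keeps a public history over the whole parameter space, so that analysts can tell which points still have budget. We call either kind of state a *ledger*.

Munz et al. observe that their ledger can break into a very large number of subspaces. They also show that *re-balancing*, in which points are charged although the analysis does not need them, shrinks it by more than an order of magnitude in their experiment. This raises a question. How small can a ledger be for a given loss of accuracy, and does making it public change the answer?

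Counting subspaces does not settle this. A system might store a sketch of its history, or consult the data. It might also correlate its noise across queries, so that repeated queries need not be noticed at all. A lower bound has to cover all of these options.

We make three contributions, in the model of Sect. 4. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in N/δ.

1. **Public ledgers.** For arbitrary selections, re-balancing onto a fixed partition is optimal up to logarithmic factors once $s\ge\sqrt{kN}$. Below that size, a public ledger is essentially no better than one counter and a noisy copy of the table.
2. **Private ledgers.** For arbitrary selections, inflating the squared error by a factor λ reduces the necessary private state to $\tilde\Theta(n/\lambda^2)$ bits, as long as this is at least k and polylogarithmic. Public state falls only to $\tilde\Theta(N/\lambda)$ bits, for $\lambda\ll\sqrt{N/k}$.
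3. **Range queries.** For disjoint boxes in a fixed dimension and fixed δ, we determine the trade-off up to constants. A ledger of $N^{0.99}$ bits improves on having no ledger by at most a constant factor.

Section 2 compares the systems and Sect. 3 outlines our designs. Section 4 states the results, and Sects. 5 and 6 prove the upper and lower bounds. Related work and open questions follow in Sects. 7 and 8.

## 2 System Comparison

Suppose that an analyst asks about pairwise disjoint groups, so k = 1, and that the table may fill the space, so n = N. Figure 1 shows the best achievable squared error.

| writable bits | polylog N | $N^{1/2}$ | $N^{3/4}$ | $N$ |
|---|---|---|---|---|
| public ledger | $N^{1/2}$ | $N^{1/2}$ | $N^{1/4}$ | 1 |
| private ledger | $N^{1/2}$ | $N^{1/4}$ | $N^{1/8}$ | 1 |

**Fig. 1.** Optimal squared error for disjoint selections, up to logarithmic factors

*Global Budget.* A session of T queries needs only a counter and has squared error $\tilde O(T)$.

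*Private Ledger.* ProPer's rule, run with Gaussian noise, uses one bit per record and has squared error $\tilde O(1)$.

*Public Ledger.* UniTraX's rule has the same error, and can be enforced by storing all past queries. Some growth with the session length is unavoidable. For T ≤ n and a large parameter space, a public ledger of at most T/128 bits has squared error Ω(T), like a global budget (Corollary 1).

## 3 Design Overview

*Threat Model.* Privacy must hold against every adaptive analyst, including one who selects the same point many times. Analysts know the algorithm and are computationally unbounded. They do not see the secret key or a private ledger.

*Goals.* We require accuracy on the sessions that an exact ledger would accept in full. On other sessions we require only privacy. This weak requirement makes the lower bounds stronger.

*Public Designs.* The first design splits the space into groups of b points and charges a group whenever a query meets it. This overcharges by a factor of at most b. The second answers small selections from a fixed noisy copy of the table and counts the large ones, of which a legitimate session has few.

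*Private Design.* We add each record's charges to shared counters with secret random signs. The charges of b legitimately queried records cancel down to about $k\sqrt b$, while an overused record stands out. Halting as soon as one record stands out would reveal that it exists. We therefore drop the first few such records silently, and halt after a noisy number of counters have overflowed.

## 4 Formal Description and Main Results

### 4.1 Formal Model

*Database and Sessions.* The parameter space X has N points. A database is a set $D\subseteq X$, and neighbors differ in one point. A query is a set $S\subseteq X$ with true answer $|D\cap S|$. A *session* is a finite sequence of queries. Its *depth* is the largest number of its queries that contain a common point.

*System.* An *s-bit system* has a state in $\{0,1\}^s$ with a fixed initial value. It also has a read-only random key of any size, drawn independently of D. From a query, the state, D, the key and fresh coins, it computes an answer and a new state. Working memory within a query is unrestricted. A rejection is scored as the answer 0.

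**Definition 1 (Public ledger).** A system is *public* if its new state is a fixed function of the old state and the query. Its answers may still use the key.

When we speak of a private ledger, we drop this restriction.

*Privacy.* Two distributions are $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times the probability that the other does, plus δ. Fix $0<\delta\le 1/10$. All systems must be (1, δ)-DP: every adaptive analyst's views on neighboring databases are (1, δ)-close. Our lower bounds therefore also apply to pure 1-DP.

**Definition 2 (Error).** A system has *squared error $E^2$ at depth k* if, for every database and every fixed session of depth at most k, each answer has mean squared error at most $E^2$.

We indicate it when this requirement is restricted to certain databases or sessions.

### 4.2 The Trade-offs

**Theorem 1 (Public ledgers).** Let $1\le k\le N/2$ and $\lceil\log_2(kN+1)\rceil\le s\le N$. The optimal squared error of a public s-bit system at depth k is
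$$\tilde\Theta\big(\min\{kN/s,\ \sqrt{kN}\}\big).$$

**Corollary 1.** Let $N\ge 8T^2$ and $s\le T/128$. Every public s-bit system has squared error $\Omega(\min\{T,n\})$, even on sessions of at most T disjoint queries and databases of at most n records.

**Theorem 2 (Private ledgers).** There is a constant $C_0$ such that the following holds whenever $n\le N$ and $\max\{k,\,C_0\log^4(N/\delta)\}\le s\le n/2$. The optimal squared error of an s-bit system at depth k, on databases of at most n records, is
$$\tilde\Theta\big(k\sqrt{n/s}\big).$$

**Theorem 3 (Range queries).** Fix d and δ. Let $X=\{1,\dots,M\}^d$, where $M\ge2$ is a power of two, and allow only axis-parallel boxes as queries. For every $s\ge1$, the optimal squared error of an s-bit system at depth 1 is
$$\Theta\big(\log^{2d}(2+N/s)\big),$$
and a public system attains it.

None of the lower bounds loses a logarithmic factor.

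## 5 Constructions

Put $\delta'=\delta/20$ and $\nu=100\ln(1/\delta')$. We use two standard facts.

**Fact 1** (Gaussian filter [11]). Suppose that two interactive experiments add independent $\mathcal N(0,\sigma_j^2)$ noise to their j-th answers. Suppose that, given the history, the two means differ by $\Delta_j$, and that $\sum_j\Delta_j^2/\sigma_j^2\le 2/\nu$ on every history. Then the views are $(1/4,\delta')$-close.

**Fact 2** (AboveThreshold [7]). Let $f_1,f_2,\dots$ have sensitivity R, let $Z\sim\mathrm{Lap}(8R)$, and let $Z_t\sim\mathrm{Lap}(16R)$ independently. For any τ, reporting the first t with $f_t+Z_t\ge\tau+Z$ is (1/4)-DP.

When noisy values are fixed by the key, we analyze them as if they were all released before the session.

### 5.1 Public Ledgers

*Re-balancing.* Split X into $\lfloor s/\lceil\log_2(kN+1)\rceil\rfloor$ groups of nearly equal size, the largest having $b=\tilde O(N/s)$ points. For each group, count the accepted queries that meet it. Reject a query if it would take a counter above kb. Otherwise answer with Gaussian noise of variance $\nu kb$.

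A session of depth k is never rejected. In any session, a point lies in at most kb accepted queries, so Fact 1 gives privacy. The squared error is $\tilde O(kN/s)$.

*One Counter.* Let $L=\lceil\sqrt{kN}\rceil$. The key adds $\mathcal N(0,\nu)$ noise to each entry of the indicator vector of D. A query of size at most L is answered by summing these noisy entries. The first L larger queries receive fresh noise of variance νL, and further ones are rejected.

A session of depth k has at most $kN/L\le L$ large queries. Fact 1 applies with $1/\nu+L/(\nu L)=2/\nu$. The squared error is at most νL.

The better of these two systems gives the upper bound in Theorem 1.

### 5.2 The Signed Ledger

Let $\Lambda=\lceil C\ln(N/\delta)\rceil$ for a large constant C. For an integer $B\ge200\Lambda$, set
$$R=\Lambda^2,\quad \tau=R\Lambda,\quad c=12\Lambda,\quad \theta=\big\lceil k\big(\sqrt{n\Lambda/B}+\Lambda\big)\big\rceil,\quad \sigma^2=\nu c^2\theta .$$
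The ledger has R rows of B cells. In each row, the key assigns to each point an independent uniform cell and an independent uniform sign. The key also holds the variable Z of Fact 2. An empty query is answered with 0. A nonempty query S is processed as follows.

1. For each record in $D\cap S$, add its signs to the counters of its R cells. A cell whose counter then exceeds θ in absolute value becomes *hot*. It stays hot and is no longer updated.
2. Apply the test of Fact 2 to the number of hot cells. If the test fires, halt: reject this query and all later ones.
3. Call a record *suspect* if at least R/3 of its cells are hot. Return the number of non-suspect records in $D\cap S$, plus $\mathcal N(0,\sigma^2)$.

The state takes $O(B\Lambda^3)$ bits. For large $C_0$ we can choose $B=\Theta(s/\Lambda^3)$, with $RB\le s\le N$. Write H(x) for the number of queries so far, including the current one, that contain x.

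*Accuracy.* Let $|D|\le n$ and fix a session of depth k. It has at most $kN\le N^2$ nonempty queries. At any time, the signed total of a cell is a sum of independent centered terms, each bounded by k, with total variance at most $nk^2/B$. By Bernstein's inequality it exceeds θ in absolute value with probability at most $2e^{-\Lambda/4}$. When no cell is hot, a test fires with probability at most $e^{-\Lambda/32}$.

For large C, a union bound shows that, except with probability $1/N^2$, no cell becomes hot and no test fires. The squared error is therefore at most $\sigma^2+1=\tilde O(k\sqrt{n/s})$.

*Privacy.* Now let D and the analyst be arbitrary. Consider an *ideal* system with the same steps 1 and 2, which in step 3 counts the records of $D\cap S$ that have $H(x)\le\theta$.

Its view can be generated in two stages. First run the interaction without halting. This run does not use the key, and it is $(1/4,\delta')$-DP by Fact 1. Then truncate the run using Fact 2. For fixed queries, cells and signs, one record changes the number of hot cells by at most R. Hence the ideal system is $(1/2,\delta')$-DP.

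To compare the two systems, we check three conditions whenever step 3 is reached:

- (a) Any two records share at most R/(3c) cells.
- (b) At most 2τ cells are hot.
- (c) Every record with $H(x)>\theta$ is suspect.

In the ideal system, the queries of the untruncated run are independent of the key and the test noise. We may therefore fix them when bounding the probability of a violation.

For (a), two records share R/B cells in expectation. A Chernoff bound gives failure probability at most $N^2 2^{-\Lambda/36}$.

For (b), consider the first time at which more than 2τ cells are hot. The test fails to fire then with probability at most $e^{-\Lambda/32}$.

For (c), consider the time at which H(x) reaches θ + 1, and fix all cells and all signs except those of x. In each row, at least one of the two signs of x gives its cell a signed total of absolute value at least θ + 1. Rows are independent, so by Hoeffding's inequality x fails to be suspect with probability at most $e^{-R/18}$.

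Summing these bounds, with a union over records in (c), the ideal system violates a condition with probability at most δ′.

Under (a) and (b), fewer than c records are suspect. Otherwise c of them would cover at least
$$c\cdot\frac R3-\binom c2\frac R{3c}>\frac{cR}{6}=2\tau$$
hot cells.

Modify both systems to stop with the symbol ⊥ at the first violation, and fix the key and the test noise. By (c), the means of their answers differ only through suspects with $H(x)\le\theta$. Suspects remain suspects, so there are fewer than c of them in the whole run, and each affects at most θ answers. Thus $\sum_j\Delta_j^2\le c^2\theta$. By Fact 1, the modified systems are $(1/4,\delta')$-close.

In particular, the real system violates a condition with probability at most $e^{1/4}\delta'+\delta'$. Removing the modification, the real and ideal views on D are $(1/4,4\delta')$-close. Chaining real, ideal, ideal and real views across two neighbors gives $\varepsilon=1$, with additive term at most
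$$(4+e^{1/4}+4e^{3/4})\delta'<\delta.$$
This proves the upper bound in Theorem 2.

### 5.3 A Ledger for Boxes

A *dyadic box* is a product of dyadic intervals, and its *shape* is its vector of side lengths. Every box is a disjoint union of dyadic boxes, at most $2^d$ of each shape.

Let v be the least nonnegative integer with $(v+1)^{d-1}N2^{-v}\le s$. Then $v=O(\log(2+N/s))$. Call a dyadic box *small* if its volume is below $2^v$, and a *tile* if its volume equals $2^v$. Each point lies in at most $v^d$ small boxes and at most $(v+1)^{d-1}$ tiles. Every dyadic box that is not small is a union of tiles.

The ledger has one bit per tile. The key adds noise of variance $\nu v^d$ to the count of each small box. A query that contains a marked tile is rejected. Otherwise we mark all tiles that it contains. We answer its small pieces from their noisy counts, and the union of its remaining pieces with fresh noise of variance $\nu(v+1)^{d-1}$.

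Disjoint queries are never rejected. Each fresh-noise answer that involves x marks a new tile containing x, so Fact 1 gives privacy. The system is public, and its squared error is at most
$$\nu\big(2^dv^{2d}+(v+1)^{d-1}\big).$$
This proves the upper bound in Theorem 3.

## 6 Lower Bounds

We construct sessions of large depth on which a small system is still accurate. The first two lemmas show that such accuracy contradicts privacy.

### 6.1 Two Consequences of Privacy

Fix a session $S_1,\dots,S_q$ of any depth, and let D be a uniformly random subset of some $X_0\subseteq X$. Let $a_j$ be the answers and $z_j=a_j-|D\cap S_j|$ their errors.

**Lemma 1.** Let $x\in X_0$ and $u\in\mathbb R^q$, and put $\gamma=\sum_{j:\,x\in S_j}u_j$. Then $|\langle u,z\rangle|\ge|\gamma|/2$ with probability at least 1/5.

*Proof.* Fix $D_0\not\ni x$, and let $D_1=D_0\cup\{x\}$. Let $p_0,p_1$ be the probabilities of the stated event on these two databases. The statistic $y=\sum_ju_j(a_j-|D_0\cap S_j|)$ equals $\langle u,z\rangle$ on $D_0$ and $\langle u,z\rangle+\gamma$ on $D_1$. Privacy applied to the event $|y|<|\gamma|/2$ gives $1-p_0\le ep_1+\delta$. Symmetrically, $1-p_1\le ep_0+\delta$. Hence $(p_0+p_1)/2\ge(1-\delta)/(1+e)>1/5$. Average over $D_0$. ∎

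Write $\|A\|_{\rm tr}$ for the sum of the singular values of A.

**Lemma 2.** Let A be the incidence matrix between some of the queries and a set $Y\subseteq X_0$. With probability at least 1/9, the squared errors of those queries sum to at least $\|A\|_{\rm tr}^2/(40|Y|)$.

*Proof.* Restrict z to those queries. Choose W of operator norm at most 1 with $\operatorname{tr}(W^\top A)=\|A\|_{\rm tr}$. Put $\gamma_x=(W^\top A)_{xx}$, $g=W^\top z$ and $\Gamma=\sum_x\gamma_x^2$. Then $\Gamma\ge\|A\|_{\rm tr}^2/|Y|$.

The variable $F=\sum_x\gamma_x^2\,\mathbf 1[\,|g_x|\ge|\gamma_x|/2\,]$ lies in $[0,\Gamma]$. By Lemma 1 its mean is at least Γ/5. So $F\ge\Gamma/10$ with probability at least 1/9. Finally, $\|z\|^2\ge\|g\|^2\ge F/4$. ∎

Below we use Sylvester–Hadamard matrices. Their order is a power of two, their entries are ±1, their rows are orthogonal, and at least half of each column is +1.

### 6.2 Public Ledgers

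**Proposition 1.** Let α and k be powers of two and let $L=\alpha k$. Let m be a positive multiple of L with $m\ge64s$ and $N\ge8\alpha m$. Every public s-bit system has $E^2\ge L/5760$ at depth k, even on sessions of at most m queries and databases of at most L records.

*Proof.* Choose m disjoint *slots* of 8α points each, and group the slots into *blocks* of L. A *word* ω selects one point $\omega_i$ from each slot i. Let G be the Hadamard matrix of order L. Index its rows by $(t,l)\in[\alpha]\times[k]$ and its columns by positions within a block.

A session has α phases. Playing ω in phase t means asking, for each block b and each $l\in[k]$, the query
$$\{\omega_i:\ i\in b,\ G_{(t,l),i}=1\}.$$
There are m queries in all. If no point is used by two words, the depth is at most k.

*Fixing the states.* Let $\sigma_0$ be the initial state. We define states $\sigma_t$ and *shadow words* inductively. Let $\Omega_t$ be the product set of words that avoid all points of the earlier shadow words. Playing a word of $\Omega_t$ in phase t takes $\sigma_{t-1}$ to some state. Let $\sigma_t$ be the most frequent outcome, and let $\mathcal C_t\subseteq\Omega_t$ consist of the words leading to it. This set has density at least $2^{-s}$ in $\Omega_t$. Choose any member as the t-th shadow word.

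Now play arbitrary words $\omega^t\in\mathcal C_t$. The system passes through the states $\sigma_t$. It receives each query of phase t in the same state as if the first t − 1 shadow words had been played, followed by $\omega^t$. That alternative session has depth at most k. Since the state does not depend on the key or the coins, every answer has mean squared error at most $E^2$.

*Making the words overlap.* Let w be a uniformly random word. Resampling those of its points that earlier shadow words have used gives a uniform word $w'\in\Omega_t$. This changes at most m/8 slots in expectation.

Let f be the Hamming distance from w′ to $\mathcal C_t$. McDiarmid's inequality [16] gives
$$2^{-s}\le\Pr[f=0]\le\exp\big(-2(\mathbb Ef)^2/m\big),$$
so $\mathbb Ef\le\sqrt{ms}\le m/8$. Hence we can fix w and words $\omega^t\in\mathcal C_t$ whose distances from w sum to at most αm/4. In some block b, there are then at most αL/4 pairs (t, i) with $\omega_i^t\ne w_i$.

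Let $Y=\{w_i:i\in b\}$, and let A be the incidence matrix between Y and the L queries on this block. It has ones only where G is +1. It has at least $L^2/2-k\alpha L/4=L^2/4$ of them. Since G has operator norm $\sqrt L$,
$$\|A\|_{\rm tr}\ge\langle G,A\rangle/\sqrt L\ge L^{3/2}/4.$$
Lemma 2, with D a uniform subset of Y, gives $LE^2\ge\frac19\cdot\frac{L^2}{640}$. ∎

*Proof of Theorem 1, lower bound.* Round k down to a power of two. Let α be the largest power of two that is at most $\min\{N/(1024s),\sqrt{N/(8k)}\}$. Then $m=L\lfloor N/(8\alpha L)\rfloor\ge N/(16\alpha)\ge64s$, and Proposition 1 applies. If there is no such α, the claimed bound is O(k), and it follows from Proposition 2 below. ∎

*Proof of Corollary 1.* Take k = 1, let L be the largest power of two that is at most $\min\{T,n\}$, and put $m=L\lfloor T/L\rfloor\ge T/2$. ∎

### 6.3 Replaying One Unit

We cannot steer a private state. Instead we reuse a single point or tile, which the state is too small to notice.

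Take m slots, each consisting of 2α *units*, where all units are disjoint subsets of X. A word now selects one unit from each slot. Fix a rule that turns a phase $t\in[\alpha]$ and a word into a list of queries of depth at most k, contained in the union of the selected units. Draw D independently of the following choices.

*Legitimate experiment.* Arrange each slot i uniformly at random into ordered pairs $(p^0_{t,i},p^1_{t,i})$, for $t\in[\alpha]$. Draw independent fair bits $U_{t,i}$. In phase t, slot i plays $p_{t,i}^{U_{t,i}}$. The session has depth at most k.

*Replay experiment.* Also choose a uniform slot I, and replace every $p^1_{t,I}$ by the same unit $w=p^1_{1,I}$.

Let $\sigma_t$ be the state after phase t. Let $V_t$ consist of D, the key, $\sigma_{t-1}$ and the pairs of phase t. In both experiments, the law of phase t, given the pairs, D, the key and the past, is the same function of $V_t$.

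**Lemma 3.** Suppose $m\ge2500(\alpha-1)s$. For nonnegative functions $\varphi_{t,i}$, let
$$\Phi=\frac1m\sum_{t,i}\mathbb E\,\varphi_{t,i}(V_t),$$
with expectations taken in the legitimate experiment. In the replay experiment, $\sum_t\varphi_{t,I}(V_t)\le100\Phi$ with probability at least 0.97.

*Proof.* Define a *reference* experiment by setting all $U_{t,I}=0$ in the replay experiment. For each t and each value of I, the variable $V_t$ has the same law as in the legitimate experiment. Indeed, in both cases the current pair of slot I is uniform, and the units played earlier in that slot are uniform distinct units outside this pair. By Markov's inequality, the stated event has reference probability at least 0.99.

Let $K_t$ be the law of $\sigma_t$ given $V_t$ when all bits are fair. Let $K^\beta_{t,i}$ be this law when $U_{t,i}=\beta$ is fixed. Since $K_t=(K^0_{t,i}+K^1_{t,i})/2$, in the legitimate experiment we have
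$$\sum_i\mathbb E\,\mathrm{KL}(K^0_{t,i}\,\|\,K_t)\le2\sum_i\mathrm I(U_{t,i};\sigma_t\mid V_t)\le2s\ln2 .$$
The last step uses that the bits are independent given $V_t$.

Given I, D, the key and all pairs, the states $\sigma_0,\dots,\sigma_{\alpha-1}$ form a Markov chain. Its kernels are $K^0_{t,I}$ in the reference experiment and $K_t$ in the replay experiment. By the chain rule and the first paragraph, the divergence of the reference law from the replay law is at most $2(\alpha-1)s\ln2/m$. By Pinsker's inequality, the laws of $(I,V_1,\dots,V_\alpha)$ are within 0.02 in total variation. ∎

The lemma compares states, and says nothing directly about answers. The answers may depend strongly on whether w is in the current query. We control them through their conditional moments.

### 6.4 Private Ledgers

**Proposition 2.** Let $2k\le n\le N$. On databases of at most n records, every s-bit system has, at depth k,
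$$E^2=\Omega\Big(k\max\big\{1,\sqrt{n/\max\{s,k\}}\big\}\Big).$$

*Proof.* Round k down to a power of two, and set
$$\alpha=\max\Big\{1,\Big\lfloor\tfrac1{100}\sqrt{n/\max\{s,k\}}\Big\rfloor\Big\},\qquad L=\alpha k,\qquad m=L\Big\lfloor\frac n{2\alpha L}\Big\rfloor .$$
Then $m\ge n/(4\alpha)$, so Lemma 3 applies. The units are $2\alpha m\le n$ single points, and D is a uniform subset of them.

Group the slots into blocks of L, and write b(i) for the block of slot i. Let G be the $k\times L$ matrix formed from α copies of the Hadamard matrix of order k. In every phase, for each block b and each $l\in[k]$, ask for the selected points of the slots $i\in b$ with $G_{l,i}=1$. Call the error of this answer $z_{t,b,l}$. Define
$$Y_{t,i}=(2U_{t,i}-1)\sum_lG_{l,i}\,z_{t,b(i),l},\qquad \mu_{t,i}=\mathbb E[Y_{t,i}\mid V_t],\qquad v_{t,i}=\mathbb E[Y_{t,i}^2\mid V_t].$$

*Moments in the legitimate experiment.* The rows of G are orthogonal, so $\sum_{i\in b}Y_{t,i}^2=L\sum_lz_{t,b,l}^2$. Hence $\mathbb Ev_{t,i}$ is at most $kE^2$ on average over i.

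Given $V_t$, the signs $2U_{t,i}-1$ are orthonormal. Cauchy–Schwarz and Bessel's inequality give
$$\sum_{i\in b}\mu_{t,i}^2\le k\sum_l\sum_{i\in b}\mathbb E\big[(2U_{t,i}-1)z_{t,b,l}\mid V_t\big]^2\le k\sum_l\mathbb E[z_{t,b,l}^2\mid V_t].$$
Hence $\mathbb E\mu_{t,i}^2$ is at most $k^2E^2/L=kE^2/\alpha$ on average over i. For $\varphi_{t,i}=v_{t,i}+\alpha\mu_{t,i}^2$, we obtain $\Phi\le2LE^2$.

*The replay sum is small.* Put $Q=200LE^2$. In the replay experiment, $\sum_t\varphi_{t,I}\le Q$ with probability at least 0.97. On this event, $|\sum_t\mu_{t,I}|\le\sqrt Q$ by Cauchy–Schwarz.

Stop the martingale $\sum_t(Y_{t,I}-\mu_{t,I})$ just before the running sum of the $\varphi_{t,I}$ would exceed Q. This is a stopping time, because $V_t$ is determined before phase t. The stopped martingale has second moment at most Q. By Chebyshev's inequality, with probability at least 0.96,
$$\Big|\sum_tY_{t,I}\Big|\le11\sqrt Q\le156\,E\sqrt L .$$

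*The replay sum is large.* Condition on I, the pairs and the bits, so that the session is fixed. Apply Lemma 1 to the point w, with weights $(2U_{t,I}-1)G_{l,I}$ on the queries of block b(I) and weight zero elsewhere. Then $\gamma\ge\frac k2\sum_tU_{t,I}$. This is at least L/4 with probability at least 1/2. So $|\sum_tY_{t,I}|\ge L/8$ with probability at least 1/10.

The two events intersect, which gives $E\ge\sqrt L/1248$. ∎

For $k\le s\le n/2$, this is the lower bound in Theorem 2.

### 6.5 Range Queries

*Proof of Theorem 3, lower bound.* For a large constant $C_d$, let
$$\ell=\max\big\{1,\lfloor(N/(C_ds))^{1/(3d)}\rfloor\big\},\qquad\alpha=\ell^d.$$
The grid contains at least $N/(2^d\alpha)$ disjoint cubes of side ℓ. These are our units, and they fill enough slots for Lemma 3. Let D be a uniform subset of X.

Each cube has α boxes anchored at its lowest corner. In phase t, ask for the t-th such box in each selected cube. Let $z_{t,i}$ be the error of the answer for slot i.

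Take $\varphi_{t,i}=\mathbb E[z_{t,i}^2\mid V_t]$, so that $\Phi\le\alpha E^2$. Apply Lemma 3, stop as in Sect. 6.4, and use Markov's inequality. In the replay experiment, with probability at least 0.96,
$$\sum_tz_{t,I}^2\le10^4\alpha E^2 .$$

The incidence matrix of the anchored boxes of w is $A=P^{\otimes d}$, where P is the lower-triangular all-ones matrix of order ℓ. The singular values of P are (see [15])
$$\frac1{2\sin\frac{(2j-1)\pi}{4\ell+2}}\ge\frac{\ell}{\pi j},\qquad j=1,\dots,\ell .$$
Hence $\|A\|_{\rm tr}\ge\alpha\,(\ln(\ell+1)/\pi)^d$.

The replay session contains a uniformly random subset of the rows of A. By the triangle inequality, this subset or its complement has trace norm at least $\|A\|_{\rm tr}/2$. By symmetry, the subset itself does so with probability at least 1/2. Lemma 2 then shows that, with probability at least 1/18,
$$\sum_tz_{t,I}^2\ge\|A\|_{\rm tr}^2/(160\alpha).$$
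Since 1/18 > 0.04, both estimates hold on some outcome. Therefore $E^2=\Omega(\log^{2d}(\ell+1))=\Omega(\log^{2d}(2+N/s))$. ∎

## 7 Related Work

ProPer [9], UniTraX [17] and the individual filters of Feldman and Zrnic [11] track consumption exactly. Munz et al. measure the size of their state and introduce re-balancing, but prove no bound on the trade-off.

The closest lower bound is by Epasto, Lyu and Manurangsi [10]. They show that private streaming algorithms need memory to cap the contributions of overactive users. Their hard instance hides persistent users among fresh ones, as our replay experiment does. Their bound concerns streamed data and is governed by the number of overactive users, and they leave the general tight trade-off open. Our systems can reread the entire database, our bound for private ledgers uses a single overused point, and we obtain matching upper bounds. An earlier space separation by Dinur et al. [5] rests on cryptographic assumptions.

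Dwork, Naor and Vadhan [6] show that stateless mechanisms cannot answer very many counting queries. Cohen et al. [4] build on this for mechanisms that must forget past queries. We instead bound the number of bits kept, under a promise on the overlap of legitimate queries.

The quantities N/α and N/α² are the known deterministic and randomized space thresholds for detecting an item that occurs about α times among otherwise distinct items; see Kamath, Price and Woodruff [13]. Lemma 3 adapts the conditional information method of Bar-Yossef et al. [1], and reusing the unit in only about half of the phases follows [13]. Detection bounds alone do not imply our theorems, because a private mechanism need not detect reuse. The one-counter system of Sect. 5.1, for example, allows a singleton query to be repeated indefinitely.

The signed ledger uses CountSketch [3] and AboveThreshold [7]. The idea of using privacy to protect a sketch against adaptive inputs is due to Hassidim et al. [12]. Dyadic noise for ranges is standard [2]. Lemma 2 is a form of the singular-value bound [14, 15], and the statistic in Sect. 6.4 is in the style of tracing attacks [8].

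## 8 Conclusion and Future Work

We determined the trade-off between the size of a budget ledger and the error of counting queries, in the ranges given by Theorems 1–3. For arbitrary selections, re-balancing is nearly optimal among public ledgers of at least $\sqrt{kN}$ bits. A private ledger saves quadratically more memory for the same loss, and its size is governed by the number of records. For disjoint range queries in a fixed dimension, secrecy changes the error by at most a constant factor.

Several questions remain. Our upper bounds use approximate DP, and the trade-off for pure DP may differ. The attack on public ledgers is not computationally efficient, so cryptography might help against bounded analysts. Finally, the signed ledger may drop records silently and then halt when a session exceeds its budget. It would be useful to keep its size while continuing to serve the parts of the space that still have budget.
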